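# On the shape of enhanced KKT multiplier sets in smooth nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enhanced KKT conditions ask that the signs of a Lagrange multiplier be reproduced by constraint violations at nearby points of lower cost. Depending on how the other constraints are controlled, the multiplier is called quasinormal or informative. Andreani, Schuverdt and Secchin proved that both kinds exist at every KKT point. We strengthen this theorem, without constraint qualifications, for continuously differentiable problems whose abstract constraint set, if any, is regular at the point. We prove that the quasinormal multipliers form a contractible set and the informative ones a path-connected set. The second set is dense in the first whenever zero is not a multiplier. Path-connectedness cannot be improved: every finite connected simplicial complex is homotopy equivalent to a set of informative multipliers. For problems without abstract constraints, we settle two conjectures of those authors. The quasinormal set is the closure of the informative set under quasi-normality, though not in general, and it may be nonconvex even for linear constraints. Finally, for $C^2$ problems without abstract constraints and with nonzero objective gradient, we extend the equivalence between KKT and enhanced KKT to second-order conditions in which the multiplier may depend on the critical direction.

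**Key words** Enhanced KKT, quasinormal multipliers, informative multipliers, quasi-normality, second-order optimality conditions.

## 1 Introduction

We study the problem

$$\min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $X\subset\mathbb R^n$ is closed. Standard nonlinear programming is the case $X=\mathbb R^n$.

When a Karush-Kuhn-Tucker (KKT) point has many multipliers, not all of them tell us which constraints should be violated in order to reduce the cost. Enhanced optimality conditions select those that do. They go back to Hestenes [9], and were developed by Bertsekas and Ozdaglar [4] and, for nonsmooth data, by Ye and Zhang [14]. At a point $x^*$ they single out the set $M_Q(x^*)$ of *quasinormal* multipliers and the smaller set $M_I(x^*)$ of *informative* multipliers (Definition 1).

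The main theorem of Andreani, Schuverdt and Secchin [3, Theorem 2] states that $M_Q(x^*)\ne\emptyset$ at every KKT point when $X=\mathbb R^n$. They also show that the multiplier of least norm is informative [3, Theorem 5], following [4, Proposition 2.2], which allows any $X$ with a convex tangent cone. Under the quasi-normality constraint qualification (QN), the set $M_Q(x^*)$ is bounded [14] and indeed compact [3]. Later work uses informative multipliers to relax QN and to bound the dual sequences of augmented Lagrangian methods [1, 2].

Much less is known about the shape of these sets. Two conjectures are made in [3]: that $M_Q(x^*)$ is polyhedral under QN, and that $M_Q(x^*)$ is always the closure of $M_I(x^*)$. The role of enhanced multipliers in second-order conditions is also left open there. We are not aware of earlier answers. (Our references to statements of [3] are to its preprint of December 2022.)

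Our main result, Theorem 1, holds at every KKT point at which $X$ is regular, and needs no constraint qualification. It says that $M_Q(x^*)$ is contractible, that $M_I(x^*)$ is path-connected, and that $M_I(x^*)$ is dense in $M_Q(x^*)$ provided that zero is not a multiplier. The main tool is a criterion that recognizes informative multipliers as solutions of quadratic programs. It extends the least-norm argument of [4], which linearizes the constraints at $x^*$. We linearize along infeasible sequences instead, where different constraints may be violated at different orders of magnitude.

For $X=\mathbb R^n$ we then settle both conjectures, and we show that $M_I(x^*)$ can have the homotopy type of any finite connected simplicial complex. If in addition the data are $C^2$ and $\nabla f(x^*)\neq0$, we prove that the directionwise second-order conditions do not change when only informative multipliers are allowed.

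The text is organized as follows. Section 2 defines the multiplier sets, and Section 3 proves the main theorem. Section 4 treats compactness, convexity and homotopy type. Section 5 deals with second-order conditions, and Section 6 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and inequalities between vectors are componentwise. The support of $y$ is $\operatorname{supp}y=\{i\mid y_i\neq0\}$. We write $T_X(x)$ and $N_X(x)$ for the tangent cone and the limiting normal cone of $X$ at $x$, and $C^\circ$ for the polar of a cone $C$.

## 2 Enhanced multipliers for smooth problems

We use the definitions of [3].

**Definition 1.** *Let $x^*$ be feasible for* (P)*. A pair $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ is a* multiplier *if*

$$-\big[\nabla f(x^*)+\nabla h(x^*)\lambda+\nabla g(x^*)\mu\big]\in N_X(x^*)$$

*and $\mu_j=0$ whenever $g_j(x^*)<0$. If a multiplier exists, $x^*$ is a* KKT point*. A multiplier is* quasinormal *if it is zero, or if there is a sequence $\{x^k\}\subset X$ converging to $x^*$ such that*

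- (a) *$\lambda_ih_i(x^k)>0$ whenever $\lambda_i\ne0$, and $g_j(x^k)>0$ whenever $\mu_j>0$;*
- (b) *$f(x^k)<f(x^*)$;*
- (c) *$|h_i(x^k)|=O(w_k)$ whenever $\lambda_i=0$, and $g_j(x^k)_+=O(w_k)$ whenever $\mu_j=0$, where $w_k$ is the smallest violation at $x^k$ among the constraints in* (a)*.*

*It is* informative *if the same holds with $o(w_k)$ in place of $O(w_k)$. These two sets of multipliers are denoted by $M_Q(x^*)$ and $M_I(x^*)$.*

Throughout, $X$ is *regular* at $x^*$, that is, $N_X(x^*)=T_X(x^*)^\circ$. This covers every closed convex set. Put $T=T_X(x^*)$ and $N=N_X(x^*)$. By [12, Definition 6.25 and Corollary 6.29], both cones are closed and convex, and the following property holds.

**(R)** If $v\in T$, $X\ni x^k\to x^*$ and $0<t_k\to0$, then there are points $\tilde x^k=x^k+t_kv+o(t_k)$ in $X$.

It is convenient to work with inequalities only. We assume that $f(x^*)=0$, and we discard the inactive constraints, which play no role in Definition 1. Let $c=(h,-h,g):\mathbb R^n\to\mathbb R^q$, so that $c(x^*)=0$. Write $a_0=\nabla f(x^*)$, let $A$ be the matrix with columns $a_i=\nabla c_i(x^*)$, and define the closed convex set

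$$M=\{y\in\mathbb R^q_+\mid -(a_0+Ay)\in N\}.$$

We call $S\subset\{1,\dots,q\}$ *quasinormal* if it is empty, or if there is a sequence $X\ni x^k\to x^*$ with

$$f(x^k)<0,\qquad w_k=\min_{i\in S}c_i(x^k)>0,\qquad c_j(x^k)_+=O(w_k),\quad\forall j\notin S. \tag{1}$$

We call $S$ *informative* if the same holds with $o(w_k)$. Let $M_Q$ and $M_I$ be the sets of $y\in M$ whose support is quasinormal and informative, respectively.

A quasinormal support cannot contain the indices of both $h_i$ and $-h_i$. Hence $(\lambda,\mu)\mapsto(\lambda_+,(-\lambda)_+,\mu)$ maps $M_Q(x^*)$ onto $M_Q$ and $M_I(x^*)$ onto $M_I$. This map is a homeomorphism onto a closed set, and it preserves the norm and the Lagrangian. So it suffices to prove our theorems for $M_Q$ and $M_I$.

Membership of $y\in M$ in these sets depends only on $\operatorname{supp}y$. We often combine this fact with the observation that, for $y,y'\in M$ and $0<s\le1$,

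$$\operatorname{supp}y\subset\operatorname{supp}y'\quad\Longrightarrow\quad \operatorname{supp}\big((1-s)y+sy'\big)=\operatorname{supp}y'. \tag{2}$$

## 3 Contractibility, connectedness and density

We say that $y\in M$ is *undominated* if there is no $y'\in M$ with $y'\le y$ and $y'\ne y$. The first lemma is a variant of [4, Proposition 2.2(b)] and [3, Corollary 1], which treat multipliers with minimal and with linearly independent support.

**Lemma 1.** *Every undominated element of $M$ belongs to $M_Q$.*

*Proof.* Let $y\neq0$ be undominated and let $S=\operatorname{supp}y$. We claim that some $d\in T$ satisfies $a_0^td<0$ and $a_i^td>0$ for all $i\in S$.

Otherwise, the convex cone $\{(-a_0^td,(a_i^td)_{i\in S})\mid d\in T\}$ misses the open positive orthant. Separation gives a nonzero $(z_0,z)\ge0$ with $\operatorname{supp}z\subset S$ and $-z_0a_0+Az\in T^\circ=N$. As $N$ is a convex cone, $(y-\eta z)/(1+\eta z_0)\in M$ for small $\eta>0$. This vector dominates $y$, a contradiction.

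Now take $x^k=x^*+t_kd+o(t_k)$ in $X$ with $0<t_k\to0$. For large $k$ we have $f(x^k)<0$, and $\min_{i\in S}c_i(x^k)$ is at least a positive multiple of $t_k$. Since $c(x^k)=O(t_k)$, condition (1) holds. □

The next lemma assigns an undominated element to each $y\in M$ in a continuous way. The map is one step of reweighted least squares; see [13] for its use in $\ell_1$ minimization. Contractibility of sets of undominated points is a classical theme [11], but the set $M_Q$ may be larger, unbounded and not closed.

**Lemma 2.** *For $y\in M$, let $\Phi(y)$ be the unique minimizer of*

$$E(y,z)=\sum_{i\in\operatorname{supp}y}\frac{z_i^2}{y_i}\qquad\text{over}\qquad\{z\in M\mid\operatorname{supp}z\subset\operatorname{supp}y\}.$$

*Then $\Phi(y)$ is undominated, and $\Phi:M\to M$ is continuous.*

*Proof.* The feasible set is closed, convex and contains $y$, so $\Phi(y)$ is well defined. A point dominating $\Phi(y)$ would be feasible and would have a smaller value.

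Let $y^k\to y$ in $M$ and put $z^k=\Phi(y^k)$. From $E(y^k,z^k)\le E(y^k,y^k)=\sum_jy^k_j$ we get $(z_i^k)^2\le y_i^k\sum_jy_j^k$ for every $i$. Thus $\{z^k\}$ is bounded, and each cluster point $z\in M$ satisfies $\operatorname{supp}z\subset\operatorname{supp}y$.

For large $k$ we have $\operatorname{supp}y\subset\operatorname{supp}y^k$, so $\Phi(y)$ is feasible for the problem that defines $z^k$. Along a subsequence converging to $z$,

$$E(y,z)\le\liminf_k E(y^k,z^k)\le\lim_kE(y^k,\Phi(y))=E(y,\Phi(y)).$$

By uniqueness, $z=\Phi(y)$. □

We turn to informative multipliers. Suppose that $M\neq\emptyset$ and $0\notin M$, so that $-a_0\notin N$. Define

$$\widetilde M=\{\sigma y\mid\sigma\ge1,\ y\in M\}=\{\pi\in\mathbb R^q_+\mid-(\sigma a_0+A\pi)\in N\text{ for some }\sigma\ge1\}.$$

This set is convex. It is also closed, because a bounded sequence in $\widetilde M$ with $\sigma\to\infty$ would give $-a_0\in N$. The sets $M$ and $\widetilde M$ have the same supports and the same least-norm element, which we denote by $y^*$.

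The following criterion is our main tool. With $x^k=x^*$ and unit weights, it reduces to the fact that $y^*$ is informative [4, Lemma 2.1 and Proposition 2.2].

**Lemma 3.** *Suppose that $0\notin M$. Let $X\ni x^k\to x^*$ and $0<t_k\to0$ satisfy*

$$\limsup_k\frac{f(x^k)}{t_k}\le0,\qquad\frac{c(x^k)}{t_k}\to\beta\in[-\infty,+\infty]^q,$$

*and put $F=\{i\mid\beta_i\in\mathbb R\}$. Fix weights $u_i>0$, $i\in F$, and bounds $\hat\pi\in(0,+\infty]^q$. Let $\pi$ be a solution of*

$$\min_{\pi'}\ \sum_{i\in F}\Big(\frac{u_i}{2}(\pi_i')^2-\beta_i\pi_i'\Big)\quad\text{subject to}\quad\pi'\in\widetilde M,\quad\pi'\le\hat\pi,\quad\pi_i'=\pi_i,\ \forall i\notin F, \tag{3}$$

*such that $\pi_i>0$ whenever $\beta_i=+\infty$, and $\pi_i=0$ whenever $\beta_i=-\infty$. Then $\operatorname{supp}\pi$ is informative.*

*Proof.* The set $S=\operatorname{supp}\pi$ is nonempty because $0\notin M$. For $i\in F$ put $\gamma_i=u_i\pi_i-\beta_i$, and let $s_i=-1$ if $i\in S$ and $s_i=1$ otherwise. We claim that for each $\varepsilon>0$ there is $v\in T$ with

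$$a_0^tv\le\varepsilon,\qquad s_i(a_i^tv-\gamma_i)\le\varepsilon,\quad\forall i\in F. \tag{4}$$

If not, the point $(0,(s_i\gamma_i)_{i\in F})$ lies outside the closure of the convex cone

$$\{(a_0^tv,(s_ia_i^tv)_{i\in F})\mid v\in T\}+\mathbb R_+^{1+|F|}.$$

Strict separation gives $\xi_0\ge0$ and $\xi_i\ge0$, $i\in F$, with the following property. Setting $z_i=s_i\xi_i$ on $F$ and $z_i=0$ elsewhere,

$$-(\xi_0a_0+Az)\in T^\circ=N\qquad\text{and}\qquad\sum_{i\in F}\gamma_iz_i<0.$$

We have $z_i\le0$ where $\pi_i>0$, and $z_i\geq0$ where $\pi_i=0<\hat\pi_i$. So $\pi+\eta z$ is feasible for (3) when $\eta>0$ is small. The derivative of the objective at $\pi$ along $z$ is $\sum_{i\in F}\gamma_iz_i<0$. This contradiction proves the claim.

Since $-a_0\notin T^\circ$, there is $e\in T$ with $a_0^te=-1$. Replacing $v$ by $v+2\varepsilon e$ in (4), we obtain $v\in T$ with

$$a_0^tv\le-\varepsilon,\qquad s_i(a_i^tv-\gamma_i)\le C\varepsilon,\quad\forall i\in F,$$

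where $C=1+2\max_i|a_i^te|$ does not depend on $\varepsilon$. Take $\tilde x^k=x^k+t_kv+o(t_k)$ in $X$, as in (R). By continuous differentiability,

$$\limsup_k\frac{f(\tilde x^k)}{t_k}\le-\varepsilon,\qquad\frac{c_i(\tilde x^k)}{t_k}\to\beta_i+a_i^tv.$$

The last limit is at least $u_i\pi_i-C\varepsilon$ for $i\in S\cap F$, and at most $C\varepsilon$ for $i\in F\setminus S$. It is $+\infty$ for $i\in S\setminus F$, and $-\infty$ for the remaining indices.

Fix $\delta>0$, independent of $\varepsilon$, with $\delta\le u_i\pi_i$ for all $i\in S\cap F$. For large $k$, the point $\tilde x^k$ lies within $\varepsilon$ of $x^*$ and satisfies

$$f(\tilde x^k)<0,\qquad\min_{i\in S}c_i(\tilde x^k)\ge(\delta-2C\varepsilon)t_k,\qquad c_j(\tilde x^k)\le2C\varepsilon t_k,\quad\forall j\notin S.$$

Choosing one such point for each term of a sequence $\varepsilon\to0$ shows that $S$ is informative. □

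We can now prove the main result. For $X=\mathbb R^n$, the extra hypothesis in item 3 is simply $\nabla f(x^*)\ne0$.

**Theorem 1.** *Let $x^*$ be a KKT point of* (P)*, and let $X$ be regular at $x^*$. Then*

1. *$M_Q(x^*)$ is nonempty and contractible;*
2. *$M_I(x^*)$ is nonempty and path-connected;*
3. *if $-\nabla f(x^*)\notin N_X(x^*)$, then $\operatorname{cl}M_I(x^*)=\operatorname{cl}M_Q(x^*)$.*

*Proof.* **Item 1.** By Lemmas 1 and 2, $\Phi$ maps $M$ continuously into $M_Q$. In particular, $M_Q\neq\emptyset$. If $y\in M_Q$ and $0\le s<1$, then $(1-s)y+s\Phi(y)$ has the same support as $y$. Hence

$$(y,s)\mapsto(1-s)y+s\Phi(y)$$

is a homotopy in $M_Q$ from the identity to $\Phi$. Fix $y^0\in M$. As $M$ is convex, $(y,s)\mapsto\Phi((1-s)y+sy^0)$ is a homotopy in $M_Q$ from $\Phi$ to a constant map.

**Item 2.** If $0\in M$, then $0\in M_I$, and $M_I$ is star-shaped about $0$ by (2). So suppose that $0\notin M$. Lemma 3 with $x^k=x^*$, $u_i=1$ and infinite bounds gives $y^*\in M_I$.

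Let $y\in M_I$ and $S=\operatorname{supp}y$, and let $\{x^k\}$ satisfy (1) with $o(w_k)$. We join $y$ to $y^*$ by observing the violations at $x^k$ on every scale, from far below the smallest one in $S$ to far above the largest.

*Step 1: a sequence of curves.* Choose $\Lambda\ge1$ with $\Lambda y_i\ge y_i^*$ for all $i\in S$, and put $\bar\pi=\Lambda y$. Let $\hat\pi_i=\bar\pi_i$ for $i\in S$, and $\hat\pi_j=1+y_j^*$ for $j\notin S$. The set

$$D=\{\pi\in\widetilde M\mid\pi\le\hat\pi\}$$

is compact and convex, and it contains $\bar\pi$ and $y^*$. Define $b^k\in\mathbb R^q$ by $b_i^k=c_i(x^k)$ for $i\in S$, and $b_j^k=\min\{c_j(x^k),0\}$ for $j\notin S$. By construction,

$$b_i^k(\bar\pi_i-\pi_i)\ge0\qquad\text{for all }i\text{ and all }\pi\in D. \tag{5}$$

As $S$ is informative along $\{x^k\}$, we can choose $\ell_k>0$ such that $\ell_k=o(w_k)$ and $c_j(x^k)_+=o(\ell_k)$ for all $j\notin S$. Put $r_k=\|b^k\|^{1/2}$. Then $r_k\to0$, and $\ell_k<r_k$ for large $k$. Consider the continuous curves

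$$\pi^k(t)=\operatorname{proj}_D(b^k/t),\qquad t\in[\ell_k,r_k].$$

For large $k$, the projection of $b^k/\ell_k$ onto the box $[0,\hat\pi]\supset D$ is $\bar\pi$, so $\pi^k(\ell_k)=\bar\pi$. At the other end, $\pi^k(r_k)\to\operatorname{proj}_D(0)=y^*$.

Let $\Gamma$ be the set of all cluster points of sequences $\{\pi^k(t_k)\}$ with $t_k\in[\ell_k,r_k]$. It is a compact subset of $D$ that contains $\bar\pi$ and $y^*$.

*Step 2: every $\pi\in\Gamma$ has informative support.* Pass to a subsequence along which $\pi^k:=\pi^k(t_k)\to\pi$ and $b^k/t_k\to\beta\in[-\infty,+\infty]^q$. Since $t_k\ge\ell_k$, we also have $c(x^k)/t_k\to\beta$. Let $F$ be as in Lemma 3. The projection satisfies

$$\sum_{i=1}^q\Big(\frac{b_i^k}{t_k}-\pi_i^k\Big)(\pi_i'-\pi_i^k)\le0,\qquad\forall\pi'\in D. \tag{6}$$

Take $\pi'=\bar\pi$. By (5), the numbers $(b_i^k/t_k)(\bar\pi_i-\pi_i^k)$ are nonnegative, and by (6) their sum is bounded. Hence $\pi_i=\bar\pi_i$ for all $i\notin F$. Now $\beta_i=+\infty$ forces $i\in S$, and so $\pi_i>0$. Likewise, $\beta_i=-\infty$ forces $i\notin S$, and so $\pi_i=0$.

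Next take any $\pi'\in D$ with $\pi'_i=\bar\pi_i$ for $i\notin F$. By (5), each term of (6) with $i\notin F$ is at least $-\pi_i^k(\bar\pi_i-\pi^k_i)$, which tends to zero. In the limit,

$$\sum_{i\in F}(\beta_i-\pi_i)(\pi_i'-\pi_i)\le0.$$

So $\pi$ solves the convex problem (3) with $u_i=1$, and Lemma 3 applies.

*Step 3: conclusion.* For $\pi\in\Gamma$, the elements of $M$ with support $\operatorname{supp}\pi$ form a nonempty convex subset of $M_I$. Let $\kappa(\pi)$ be the path component of $M_I$ that contains them. If $\pi'\in\Gamma$ is close to $\pi$, then $\operatorname{supp}\pi\subset\operatorname{supp}\pi'$, and (2) gives $\kappa(\pi')=\kappa(\pi)$. Thus $\kappa$ is locally constant on $\Gamma$.

Suppose that $\kappa(\bar\pi)\ne\kappa(y^*)$. Then $\Gamma_1=\{\pi\in\Gamma\mid\kappa(\pi)=\kappa(\bar\pi)\}$ and $\Gamma\setminus\Gamma_1$ are disjoint nonempty compact sets, at some distance $2\delta>0$. For large $k$, the curve $\pi^k(\cdot)$ starts in $\Gamma_1$ and ends at distance greater than $\delta$ from it. It therefore contains a point at distance exactly $\delta$ from $\Gamma_1$. A cluster point of these points belongs to $\Gamma$ but to neither part, which is absurd. Hence $y$ and $y^*$ lie in the same path component of $M_I$.

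**Item 3.** Since $M_I\subset M_Q$, it suffices to approximate a given $y\in M_Q$. Let $S=\operatorname{supp}y$, which is nonempty, and let $\{x^k\}$ satisfy (1). Put $t_k=w_k$, and pass to a subsequence along which $c(x^k)/t_k\to\beta$. Then $\beta_i\ge1$ for $i\in S$, and $\beta_j<+\infty$ for $j\notin S$.

With $F$ as in Lemma 3 and $\varepsilon>0$, take $u_i=\beta_i/y_i$ for $i\in F\cap S$, and $u_j=1/\varepsilon$ for $j\in F\setminus S$. Up to a constant, the objective of (3) becomes

$$\frac12\sum_{i\in F\cap S}u_i(\pi_i'-y_i)^2+\frac1{2\varepsilon}\sum_{j\in F\setminus S}(\pi'_j-\varepsilon\beta_j)^2.$$

Let $\pi^\varepsilon$ minimize it over $\{\pi'\in\widetilde M\mid\pi'_i=y_i,\ \forall i\notin F\}$. The feasible point $y$ has value $O(\varepsilon)$, so $\pi_i^\varepsilon\to y_i$ for all $i\in S$ as $\varepsilon\to0$.

Fix $\varepsilon$ so small that $S\subset\operatorname{supp}\pi^\varepsilon$. By Lemma 3 with infinite bounds, $\operatorname{supp}\pi^\varepsilon$ is informative. Write $\pi^\varepsilon=\sigma y'$ with $\sigma\geq1$ and $y'\in M$. By (2), we have $(1-s)y+sy'\in M_I$ for all $s\in(0,1]$. Letting $s\to0$ gives $y\in\operatorname{cl}M_I$. □

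**Remark 1.** The proof of item 1 uses only that membership depends on the support and that undominated elements are members. So it also applies to the larger sets obtained by omitting (c), or both (b) and (c), from Definition 1, as in [4, 14]. Moreover, it does not use (R). It remains valid in the setting of [4], where $T_X(x^*)$ is merely convex and multipliers are defined through $T_X(x^*)^\circ$.

## 4 Further properties of the multiplier sets

From now on, $X=\mathbb R^n$. In all the examples, $x^*=0$ is a global minimizer.

### 4.1 Closedness and compactness of $M_Q(x^*)$

It is conjectured in [3, Section 4.3] that $\operatorname{cl}M_I(x^*)=M_Q(x^*)$ at every KKT point. By Theorem 1, when $\nabla f(x^*)\ne0$ this holds if, and only if, $M_Q(x^*)$ is closed. The next two examples show that neither condition can be dropped.

**Example 1.** Minimize $-x$ subject to $x\le0$, $x^2\le0$ and $x^3\le0$. The multipliers are $(1,s,t)$ with $s,t\ge0$, and $f(x)<0$ means $x>0$. The supports $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ are informative. The support $\{1,3\}$ is not quasinormal, since $x^2$ is not $O(x^3)$. Hence $M_Q(0)$ is not closed.

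**Example 2.** Minimize $4x_2^2-x_1^4$ subject to $x_1^2\le0$ and $x_1^2+x_2\le0$. Here $\nabla f(0)=0$, and the multipliers are $(s,0)$ with $s\ge0$. The points $x^k=(1/k,0)$ show that all of them are quasinormal. However, $f(x)<0$ implies $|x_2|<x_1^2/2$, and so $g_2(x)>g_1(x)/2$. Thus $M_I(0)=\{0\}$, while $M_Q(0)$ is a closed ray.

The conjecture is true under quasi-normality.

**Definition 2** ([9]). *A feasible point $x^*$ satisfies* QN *if there are no $z\in\mathbb R^q_+\setminus\{0\}$ and sequence $x^k\to x^*$ such that $Az=0$ and $c_i(x^k)>0$ for all $k$ and all $i\in\operatorname{supp}z$.*

The compactness in item 1 below is due to [3, 14]. We recover it from an explicit description of the set.

**Theorem 2.** *Let $X=\mathbb R^n$ and let $x^*$ be feasible.*

1. *If $x^*$ is a KKT point satisfying QN, then $M_Q$ is the set of undominated elements of $M$. Moreover, $M_Q(x^*)$ is compact and equals $\operatorname{cl}M_I(x^*)$.*
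2. *If QN fails at $x^*$, there is a continuously differentiable objective for which $x^*$ is a global minimizer and $M_I(x^*)$ is unbounded.*

*In particular, QN holds at $x^*$ if, and only if, $M_Q(x^*)$ is bounded for every continuously differentiable objective.*

*Proof.* If $y\in M_Q$ is dominated by $y'\in M$, then $z=y-y'$ and the sequence in (1) violate QN. Together with Lemma 1, this identifies $M_Q$.

An element $y\in M$ is undominated exactly when the vectors $a_i$, $i\in\operatorname{supp}y$, are positively linearly independent. So $M_Q$ is the union of the polyhedra $\{y\in M\mid\operatorname{supp}y\subset S\}$ over the index sets $S$ with this property. These polyhedra have trivial recession cones, so $M_Q$ is compact. If $a_0\ne0$, then Theorem 1 gives $M_Q=\operatorname{cl}M_I$. If $a_0=0$, the only undominated element is $0$, and $M_Q=M_I=\{0\}$.

For item 2, let $z$ and $\{x^k\}$ violate QN. Along a subsequence, the set $R=\{i\mid c_i(x^k)>0\}$ is constant, and it contains $\operatorname{supp}z$. Take $f=-\sum_{i\in R}c_i$. Then $f\ge0=f(x^*)$ on the feasible set, while $f(x^k)<0$. So $x^*$ is a global minimizer and $R$ is informative. If $\mathbf 1_R$ denotes the indicator vector of $R$, then $\mathbf 1_R+sz\in M_I$ for all $s\ge0$. □

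In Gauvin's theorem for ordinary multipliers [7], a single objective suffices to test the constraint qualification. Here it does not.

**Example 3.** Minimize $-x_1$ subject to $x_1\le0$, $x_2^3\le0$ and $x_2\le0$. The multipliers are $(1,s,0)$ with $s\ge0$, and all of them satisfy (a) and (b) along $x^k=(1/k,1/k)$. For $s>0$, condition (c) would require $0<x_2^k=O((x_2^k)^3)$, which is impossible. Thus $M_Q(0)=M_I(0)=\{(1,0,0)\}$ is compact, although $z=(0,1,0)$ violates QN.

**Remark 2.** The preprint version of [3] asserts that (c) follows from (a), that $M_Q(x^*)$ is always closed, and that its compactness implies QN (Remark 1 and Theorem 4 there). Examples 1 and 3 show that these assertions fail, and we have used none of them. The abstract of the journal version claims compactness only under QN. Example 3 also shows that omitting (c) from the definition of $M_Q(x^*)$ would not make the density conjecture true.

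### 4.2 Failure of convexity under quasi-normality

It is conjectured in [3, Section 4.2] that $M_Q(x^*)$ is polyhedral under QN. By Theorem 2, the set is then a finite union of polytopes. This union need not be convex.

**Example 4.** Consider

$$\min\ -x_1-x_2\quad\text{subject to}\quad2x_1+x_2=0,\quad x_1+2x_2=0,\quad x_1=0,\quad x_2=0.$$

QN holds because the constraints are linear: $Az=0$ implies $z^tc\equiv0$. The multipliers $(1,0,-1,0)$ and $(0,1,0,-1)$ are quasinormal, as the sequences $(-1,3)/k$ and $(3,-1)/k$ show. For their midpoint, condition (a) would require $x_1<0$, $x_2<0$ and $2x_1+x_2>0$ at the same point. Hence $M_Q(0)$ is not convex.

### 4.3 On the homotopy type of $M_I(x^*)$

By Theorem 1, a contractible set contains $M_I(x^*)$ as a dense subset whenever $\nabla f(x^*)\neq0$. One might therefore expect $M_I(x^*)$ to be contractible as well. In fact, item 2 of that theorem cannot be improved. The proof uses the standard cubical model of a simplicial complex [6].

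**Theorem 3.** *For every finite connected simplicial complex $K$, there is an equality-constrained problem in two variables, with $C^\infty$ data and a global minimizer $x^*$, such that $M_I(x^*)$ is homotopy equivalent to $K$.*

*Proof.* Let $\{1,\dots,m\}$ be the vertex set of $K$, and let $K_0$ be a spanning tree. We regard $\emptyset$ as a face of both. Call a pair of index sets $I\subset J$ *admissible* if $J\in K_0$, or if $J\in K$ and $I\ne\emptyset$. If $(I,J)$ is admissible and $I\subset I'\subset J'\subset J$, then $(I',J')$ is admissible. Hence the faces

$$Q(I,J)=\{\theta\in[0,1]^m\mid\theta_i=1\text{ on }I,\ \theta_i=0\text{ outside }J\},\qquad(I,J)\text{ admissible},$$

form a subcomplex $Q$ of the cube. It is the union of two sets. The first is $\{\theta\in[0,1]^m\mid\operatorname{supp}\theta\in K,\ \max_i\theta_i=1\}$, a copy of $K$ by radial projection. The second is the cone with apex $0$ over the corresponding copy of $K_0$. As $K_0$ is contractible, $Q$ is homotopy equivalent to $K$.

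Define the *type* of $\xi\in\mathbb R^m$ as the pair $(\{i\mid\xi_i<0\},\{i\mid\xi_i\le0\})$. To each admissible $(I,J)$ associate the vector $\omega\in\mathbb R^m_+$ given by

$$\omega_i=1+i\ \text{ on }I,\qquad\omega_i=1\ \text{ on }J\setminus I,\qquad\omega_i=0\ \text{ outside }J.$$

Write $\mathbf 1=(1,\dots,1)$. For every $s>0$, the type of $s\mathbf 1-\omega$ is admissible. Indeed, it is $(J,J)$ if $s<1$, and it is $(I,J)$ if $s=1$. If $s>1$, it is a pair $(I',J')$ with $J'\subset I$ and $|J'\setminus I'|\le1$, and $K_0$ contains all the vertices.

List these finitely many vectors periodically as $\omega^1,\omega^2,\dots$. Let $\varphi_\nu\ge0$ be a nonzero $C^\infty$ function supported in $(1/(\nu+1),1/\nu)$, whose derivatives of orders $0,\dots,\nu$ are bounded by $2^{-\nu}$. Then $b=\sum_\nu\varphi_\nu\omega^\nu$ is $C^\infty$, with $b(0)=b'(0)=0$. Consider

$$\min\ -x_1\quad\text{subject to}\quad h_0(x)=x_1=0,\qquad h_i(x)=x_1-b_i(x_2)=0,\quad i=1,\dots,m.$$

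The origin is a global minimizer. Its multipliers are the vectors $(\lambda_0,\xi)\in\mathbb R\times\mathbb R^m$ with $\lambda_0+\sum_i\xi_i=1$. We claim that such a vector is informative if, and only if, $\lambda_0>0$ and $\xi$ has admissible type.

Suppose first that $\lambda_0>0$ and $\xi$ has admissible type, with associated vector $\omega$. Choose $x_2^k\to0$ such that $b(x_2^k)=\phi_k\omega$ with $0<\phi_k\to0$, and put $x_1^k=\phi_k$. Then $f(x^k)<0$, and $h(x^k)=\phi_k(1,\mathbf 1-\omega)$ has the signs of $(\lambda_0,\xi)$. So the multiplier is informative.

Conversely, let $(\lambda_0,\xi)$ be informative along $\{x^k\}$. By (b), $x_1^k>0$. Some component of the multiplier is positive, and $h_i\le h_0$ for all $i$, so $w_k\le x_1^k$. Thus $h_0(x^k)$ is positive and is not $o(w_k)$, which forces $\lambda_0>0$. Along a subsequence, $b(x_2^k)=\phi_k\omega$ with $\phi_k\ge0$ and a fixed $\omega$ from the list. There are two cases.

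- If $\xi$ has no zero component, then by (a) it has the type of $x_1^k\mathbf 1-\phi_k\omega$. This type is admissible, being $(\emptyset,\emptyset)$ if $\phi_k=0$.
- If $\xi_j=0$ for some $j$, then $h_j(x^k)=o(x_1^k)$, so $x_1^k/\phi_k\to s:=\omega_j>0$. When $\omega_i\ne s$, the value $h_i(x^k)$ is not $o(w_k)$, so $\xi_i$ is nonzero and has the sign of $s-\omega_i$. When $\omega_i=s$, we have $h_i(x^k)=h_j(x^k)=o(w_k)$, so $\xi_i=0$. Hence $\xi$ has the type of $s\mathbf 1-\omega$, which is admissible.

This proves the claim. It shows that $M_I(0)$ is homeomorphic to the union of the open convex sets

$$U(I,J)=\Big\{\xi\in\mathbb R^m\ \Big|\ \sum_i\xi_i<1,\ \xi_i<0\text{ on }I,\ \xi_i>0\text{ outside }J\Big\},\qquad(I,J)\text{ admissible}.$$

A family of sets $U(I_l,J_l)$ has a common point exactly when $\bigcup_lI_l\subset\bigcap_lJ_l$. The same is true of the faces $Q(I_l,J_l)$, so the two covers have the same nerve.

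By the nerve theorem, a finite union of open convex sets is homotopy equivalent to its nerve [8, Corollary 4G.3]. The same holds for a polyhedral complex covered by its closed faces [5, Theorem 10.6]. Therefore $M_I(0)$ is homotopy equivalent to $Q$, and hence to $K$. □

## 5 Equivalence between enhanced and classical second-order conditions

Let $L(x,\lambda,\mu)=f(x)+\lambda^th(x)+\mu^tg(x)$. A direction $d$ is *critical* if $a_0^td\le0$ and $A^td\le0$. The classical second-order conditions ask, for each nonzero critical $d$, for a multiplier that makes $d^t\nabla^2_{xx}L\,d$ nonnegative or positive. We show that informative multipliers suffice, again without any constraint qualification.

**Theorem 4.** *Let $X=\mathbb R^n$, let $f,h,g$ be twice continuously differentiable, and let $x^*$ be a KKT point with $\nabla f(x^*)\ne0$. Let $d$ be a critical direction. If some multiplier satisfies*

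$$d^t\nabla_{xx}^2L(x^*,\lambda,\mu)\,d\ge0,$$

*then so does some informative multiplier. The same is true with strict inequality in both places.*

*Proof.* For $y\in M$ we have $a_0^td+y^tA^td=0$, and both terms are nonpositive. Hence $a_0^td=0$, and every element of $\widetilde M$ vanishes outside $F=\{i\mid a_i^td=0\}$.

Since $a_0\ne0$, there is $v$ with $a_0^tv=-d^t\nabla^2f(x^*)d$. Put $t_k=1/(2k^2)$ and $x^k=x^*+d/k+t_kv$. By Taylor's formula, $f(x^k)/t_k\to0$ and $c(x^k)/t_k\to\beta$, where

$$\beta_i=d^t\nabla^2c_i(x^*)d+a_i^tv,\quad i\in F,\qquad\beta_i=-\infty,\quad i\notin F.$$

Let $\psi(\pi)=\sum_{i\in F}\beta_i\pi_i$. For $y\in M$, the identity $Ay=-a_0$ gives

$$\psi(y)=d^t\Big(\nabla^2f(x^*)+\sum_iy_i\nabla^2c_i(x^*)\Big)d,$$

which is the quadratic form in the statement.

For $\varepsilon>0$, let $\pi^\varepsilon$ minimize $\frac\varepsilon2\|\pi\|^2-\psi(\pi)$ over $\widetilde M$. By Lemma 3 with $u_i=\varepsilon$ and infinite bounds, $\pi^\varepsilon$ is a positive multiple of an element of $M_I$. It remains to find the sign of $\psi(\pi^\varepsilon)$.

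If $\psi(y)>0$ for some $y\in M$, then the minimum is negative for small $\varepsilon$. Hence $\psi(\pi^\varepsilon)>0$, and both statements hold.

Otherwise $\psi\le0$ on $\widetilde M$. The strict statement is then vacuous, and the hypothesis of the other says that $\psi$ vanishes somewhere on $\widetilde M$. We use the exact regularization argument of [10]. Let $\bar\pi$ minimize $\frac12\|\pi\|^2$ over $\{\pi\in\widetilde M\mid\psi(\pi)\ge0\}$. As $\widetilde M$ is a polyhedron, the constraint $\psi(\pi)\geq0$ has a Lagrange multiplier $\rho\ge0$. That is, $\bar\pi$ minimizes $\frac12\|\pi\|^2-\rho\psi(\pi)$ over $\widetilde M$.

Since $\psi\le0=\psi(\bar\pi)$ on $\widetilde M$, this remains true for every larger $\rho$. Thus $\pi^\varepsilon=\bar\pi$ for small $\varepsilon$, and $\psi(\pi^\varepsilon)=0$. □

**Remark 3.** The choice $d=0$ returns the first-order statement $M_I(x^*)\ne\emptyset$. Theorem 4 does not follow from maximizing the quadratic form over the vertices of $M$, because the supremum over $M$ may be infinite and vertices need not be informative. The hypothesis $\nabla f(x^*)\ne0$ is needed for the strict version. For $f\equiv0$, $g(x)=x^2$ and $x^*=0$, every $\mu>0$ gives a positive form, but $M_Q(0)=\{0\}$.

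## 6 Conclusions

Enhanced multipliers were known to exist at every KKT point. When the abstract set is regular at the point, we have shown that the quasinormal ones form a contractible set and the informative ones a path-connected set, the latter being dense in the former unless zero is a multiplier. Convexity fails even for linear constraints, and the informative set can have any finite connected homotopy type. For standard nonlinear programs, quasi-normality makes $M_Q(x^*)$ the compact closure of $M_I(x^*)$. For such programs with $C^2$ data and $\nabla f(x^*)\ne0$, informative multipliers also suffice for the directionwise second-order conditions.

We have not treated second-order conditions that use one multiplier for all critical directions. Nor have we treated the question, raised in [3], of when augmented Lagrangian methods converge to quasinormal multipliers.
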